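# CHOOSING THE PENALIZED CONSTRAINTS IN QUADRATIC-LOGARITHMIC PATH FOLLOWING: EXPONENTIAL GAPS AND NP-HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng's path-following algorithm for linear programming combines a logarithmic barrier with a quadratic penalty on a freely chosen subset of the equality constraints. It is shown that this choice can change the number of iterations exponentially. For any prescribed nonempty subset of $2N$ constraints, a linear program is constructed with $5N+2$ variables and coefficients of exponential length. With the prescribed subset and suitably tuned penalty parameters, the algorithm approximates the optimal solution in $O(N)$ full Newton steps. With every other subset, reaching the same accuracy from the same starting point takes at least $2^N-1$ steps. The lower bound applies to every polygonal line that stays within a fixed factor of the solutions of the penalized problems, however the two penalty parameters are varied. Thus a mixed method can be exponentially faster than both the interior method and the fully penalized method. There are also linear programs on which all subsets are slow. In the same model, it is NP-hard to find a subset whose iteration count is within a factor $L^{1-\nu}$ of the least, where $L$ is the input length and $\nu>0$ is fixed.

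**Key words.** linear program, path-following, penalty function, constraint splitting, lower bound

**AMS subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction.

Path-following algorithms solve a linear program in a number of iterations polynomial in the length $L$ of the input (see, for example, [Gon89], [Tse89]), but not polynomial in the number of variables alone. Allamigeon, Benchimol, Gaubert, and Joswig [ABGJ18] constructed linear programs on which every polygonal line following the central path has exponentially many segments. Such bounds have since been obtained for general self-concordant barriers [AGV22], [ZLY22] and for Markov decision processes [KaV26]. In the other direction, a suitable interior point algorithm matches the number of segments up to a polynomial factor [ADLNV22]. These results concern feasible iterates near a path with one parameter.

An algorithm that may violate some constraints has more room to move. Consider the linear program

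$$(\mathcal L)\qquad \text{minimize } a^Tt\quad\text{subject to } Mt=h,\ t\ge0,$$

where $M$ is an $r\times m$ matrix. Tseng [Tse93] proposed to select a set $J$ of equality constraints, which we call a *splitting*, and to penalize the squared distance to their solution set. The other equality constraints are kept, and $t\ge0$ is replaced by a logarithmic barrier. The empty splitting gives the usual barrier method, and the full splitting gives, in essence, the least norm algorithm of Setiono [Set93]. Tseng suggested that one might pick, among the $2^r$ splittings, the one best suited to the problem at hand [Tse93, Note 3]. To our knowledge, it has not been determined how much can be gained in this way, or whether a good splitting can be found.

In this paper we answer both questions with one construction. Given integers $w_1,\dots,w_r$, we build a linear program on which a splitting $J$ is fast exactly when $J$ is nonempty and $\sum_{i\in J}w_i=0$ (Theorem 3.7). For $r=2N$ and $m=5N+2$, this has three consequences.

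1. Any prescribed nonempty splitting can be the only fast one. It takes $O(N)$ iterations of Tseng's algorithm, while each of the others takes at least $2^N-1$.
2. It can happen that every splitting takes at least $2^N-1$ iterations. This persists when each constraint is given its own convex penalty function.
3. It is NP-hard to approximate the best splitting within a factor $L^{1-\nu}$, for any fixed $\nu>0$.

These statements have the following scope. All splittings start from one feasible point, which is well centered for each of them. As in [ABGJ18], the lower bounds count the segments of a polygonal line. Our line must stay within a fixed factor of the solutions of the penalized problems, but the penalty parameters may move independently and in either direction. The upper bounds use parameters tuned to the instance. The coefficients in the first two statements have exponential length, which is unavoidable because the barrier method is polynomial in $L$.

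Several ingredients come from earlier work. The polytope in §3.1 is a modification of the one in [ABGJ18]. Comparing a path with coordinatewise largest feasible points is an idea of [ABGJ18] and [ADLNV22], and an elementary recursion close to our Lemma 3.1 appears in [KaV26]. Our fast runs alternate long and centering steps in the manner of [MTY93]. The long step exploits the fact that a primal Newton step is a rescaled tangent to the path (see [Wri95]). Mixed penalty methods go back to [FiM68], and their local acceleration is studied in [BDM93]. The new element is a choice of constraint rows through which the splitting decides whether the iterates wind around the polytope or cut across it.

We describe the algorithm in §2, give the construction and its analysis in §3, and draw the consequences in §4. Other penalty functions are treated in §5.

We write $e$ for a vector of ones, $e_i$ for a unit vector, and $e_J$ for the indicator vector of $J$. We set $I_J=\mathrm{Diag}(e_J)$ and $T=\mathrm{Diag}(t)$, and likewise for $\tilde T$ and $\hat T$. The norm $\|\cdot\|$ is Euclidean. Logarithms and inverses of vectors are taken coordinatewise. A vector $t$ is *within a factor* $\kappa$ of $t'$ if $t'/\kappa\le t\le\kappa t'$. All constants in $O(\cdot)$ are absolute.

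## 2. Algorithm description.

Our examples satisfy the following assumption, which shortens the formulas.

**Assumption A.** $M$ has full row rank, $a>0$, and $Ma=0$.

For $J\subseteq\{1,\dots,r\}$, let
$$R_J=\{t\mid (Mt)_i=h_i\ \ \forall i\in J\},\qquad S_J=\{t\mid (Mt)_i=h_i\ \ \forall i\notin J\}.$$
Let $\Delta_J(t)$ be $t$ minus its orthogonal projection onto $R_J$. Tseng writes $R_J=\{c-A^Tp\}$, with $A$ of full row rank, and minimizes
$$\tfrac12\|c-t-A^Tp\|^2-\epsilon\gamma\sum_j\ln t_j-\epsilon (Aa)^Tp$$
over $p$ and positive $t\in S_J$, where $\epsilon,\gamma>0$. Since $a$ is parallel to $R_J$, minimizing over $p$ leaves, up to a constant,

$$\tfrac12\|\Delta_J(t)\|^2+\epsilon a^Tt-\epsilon\gamma\sum_j\ln t_j.\tag{2.1}$$

A Newton step replaces the logarithms by their second order expansions and leaves the other terms unchanged. Eliminating $p$ therefore does not affect the iterates in $t$.

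The function (2.1) has a unique minimizer $t_J(\epsilon,\gamma)$ among the positive points of $S_J$. Let
$$z(\lambda)=a+M^T\lambda,\qquad E(t,\lambda)=\Delta_J(t)-\epsilon M^TI_J\lambda .$$
The minimizer is characterized by the existence of a $\lambda$ with

$$Tz(\lambda)=\gamma e,\qquad E(t,\lambda)=0.\tag{2.2}$$

The Newton iterate from a positive $t\in S_J$ is the point $t^+\in S_J$ that satisfies, for some $\lambda^+$,

$$T^{-1}t^++Tz(\lambda^+)/\gamma=2e,\qquad E(t^+,\lambda^+)=0.\tag{2.3}$$

We will also use the identity

$$Mt-h=I_JM\Delta_J(t)\qquad\forall t\in S_J.\tag{2.4}$$

In this notation, the Quadratic-Logarithmic Penalty Path-Following algorithm of [Tse93] reads as follows.

**QLPPF Algorithm**

*Iteration 0.* Select $\epsilon^1,\gamma^1>0$ and a positive $t^1\in S_J$.

*Iteration $k$.* Let $t^{k+1}$ be the Newton iterate from $t^k$ for $(\epsilon^k,\gamma^k)$. Multiply both parameters by some $\alpha^k\in(0,1)$.

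A *$\kappa$-trajectory for $J$* is a polygonal line each point of which is within a factor $\kappa$ of $t_J(\epsilon,\gamma)$ for some $\epsilon,\gamma>0$. The parameters may depend on the point in any way.

The next lemma compares the Newton iterate and the minimizer with a trial point. Estimates of this type are standard for barrier methods (see [Tse89], [RoV92]).

**LEMMA 2.1.** *Let $\tilde t\in S_J$, $\tilde\lambda$, and $\beta>0$ satisfy $\|E(\tilde t,\tilde\lambda)\|\le\beta\sqrt{\epsilon\gamma}$, and let $\tilde z=z(\tilde\lambda)$.*

(a) *The Newton iterate from any positive $t\in S_J$ satisfies*
$$\|T^{-1}(t^+-\tilde t)\|\le\|T^{-1}\tilde t+T\tilde z/\gamma-2e\|+\beta .$$

(b) *If $\tilde t>0$ and $\|\tilde T\tilde z/\gamma-e\|\le\beta\le1/4$, then $\|\tilde T^{-1}t_J(\epsilon,\gamma)-e\|\le2\beta$.*

*Proof.* Let $t'\in S_J$ and $E(t',\lambda')=0$, and put $\psi=M^TI_J(\tilde\lambda-\lambda')$. By (2.4),

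$$(\tilde t-t')^T(\tilde z-z(\lambda'))=\psi^T\big(E(\tilde t,\tilde\lambda)+\epsilon\psi\big)\ge-\gamma\beta^2/4.\tag{2.5}$$

(a) By (2.3), the vectors $T^{-1}(\tilde t-t^+)$ and $T(\tilde z-z(\lambda^+))/\gamma$ have sum $T^{-1}\tilde t+T\tilde z/\gamma-2e$. By (2.5), their inner product is at least $-\beta^2/4$. Expanding the squared norm of the sum gives the claim.

(b) Let $\xi=\tilde T^{-1}t_J(\epsilon,\gamma)$ and $D=\|\xi-e\|$. By (2.2) and (2.5),
$$-\frac{\beta^2}4\le\sum_j(1-\xi_j)\Big(\frac{\tilde t_j\tilde z_j}{\gamma}-1\Big)-\sum_j\frac{(1-\xi_j)^2}{\xi_j}\le\beta D-\frac{D^2}{1+D}.$$
If $D>2\beta$, division by $D$ gives $4\beta/3<D/(1+D)<9\beta/8$, which is impossible. □

*Note 1.* From the second iterate on, the runs analyzed in [Tse93, §3] satisfy the hypotheses of Lemma 2.1(b) with $\beta<1/16$, and each step changes each coordinate by less than a quarter. Such runs trace 2-trajectories.

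*Note 2.* The nondegeneracy hypothesis of [Tse93, Theorem 3.4] requires every optimal dual slack $z(\lambda)$ to have at least $\operatorname{rank}A=m-|J|$ positive coordinates. An optimal dual vertex has at most $m-r$. When the rows are independent, that theorem can therefore apply only to the full splitting, and we will need a separate analysis.

## 3. Fast and slow splittings.

Fix integers $N\ge n\ge2$ and a scalar $\kappa\ge2$. Put $r=2N$ and $m=5N+2$, and fix $w\in\mathbb Z^r$. Write $w(J)=\sum_{i\in J}w_i$, and call $J$ *balanced* if $J\ne\emptyset$ and $w(J)=0$. Let $\tau$ be the least power of 2 with

$$\tau\ge\big(\kappa m(1+\|w\|_1)\big)^{Cm},\tag{3.1}$$

where $C$ is a sufficiently large absolute integer. Let $q_k=\tau^{-2^{n-k}}$ for $1\le k\le n$ and $q_k=1/\tau$ for $n<k\le N$. Put $q=q_1$ and $\Omega=1/q$. By (3.1), each of the finitely many polynomials in $m$, $\kappa$, and $\|w\|_1$ that occur below is at most $\tau^{1/10}$, and so at most $\Omega$.

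### 3.1. A winding polytope.

Write $y\in\Re^r$ as $y=(\mu,V_1,U_2,V_2,\dots,U_N,V_N)$, and abbreviate
$$U_0=q^2+(1-q^2)\mu,\qquad U_1=q+(1-q)\mu.$$
Define the affine functions
$$X_1=1+\pi_1(1-V_1),\qquad Y_1=U_0+q(U_1-V_1),\qquad Z_1=1+\pi_1'(1-\mu),$$
and, for $k=2,\dots,N$,
$$\begin{aligned}X_k&=V_{k-1}+\pi_k(V_{k-1}-V_k),\\ Y_k&=U_{k-1}+q_k(U_{k-1}-V_k),\\ Z_k&=U_{k-1}+\pi'_k(U_{k-1}-U_k)+q_k(V_{k-1}-U_{k-1}).\end{aligned}$$
Here $\pi_k=2(N-k)+1-q_k$ for $k\ge1$, $\pi_k'=3(N-k)+1$ for $k\ge2$, and $\pi'_1=2-q^2+(3N-3+q)(1-q)$. Let $s(y)=(y,X,Y,Z)\in\Re^{5N}$ and $\mathcal Q=\{y\mid s(y)\ge0\}$.

The coefficients are chosen to make $e$ the analytic center of $\mathcal Q$. Indeed, $s(e)=e$, and for $k\ge2$,
$$U_k+V_k+X_k+Y_k+Z_k=(N-k+1)(3U_{k-1}+2V_{k-1})-(N-k)(3U_k+2V_k).$$
These quantities sum to $(N-1)(3U_1+2V_1)$. Adding $\mu+V_1+X_1+Y_1+Z_1$ cancels the coefficients of $\mu$ and $V_1$, so $e^Ts(y)\equiv5N$. Hence

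$$s(y)=e+H^T(y-e),\qquad He=0,\tag{3.2}$$

where $H$ is an $r\times5N$ matrix whose first $r$ columns form the identity and whose entries are at most $m$ in absolute value. Also,

$$y\ge0,\qquad\|y\|_1\le m,\qquad\|y-e\|_1\le2m\qquad\forall y\in\mathcal Q.\tag{3.3}$$

Two curves in $\mathcal Q$ will matter. The first is the straight segment $\hat y(\mu)=(\mu,U_1,\dots,U_1)$, $0\le\mu\le1$. The coordinates of $\hat s(\mu)=s(\hat y(\mu))$ are

$$\mu,\qquad U_0,\qquad 1+\pi_1(1-q)(1-\mu),\qquad 1+\pi_1'(1-\mu),\tag{3.4}$$

and $5N-4$ copies of $U_1$.

The second curve is $\bar y(\mu)=(\mu,\bar V_1,\dots,\bar U_N,\bar V_N)$, $0<\mu\le1$, where $\bar U_1=U_1$, $\bar V_1=\min\{1+1/\pi_1,\ U_1+U_0/q\}$, and, for $k\ge2$,
$$\bar V_k=\min\Big\{\Big(1+\frac1{\pi_k}\Big)\bar V_{k-1},\Big(1+\frac1{q_k}\Big)\bar U_{k-1}\Big\},\qquad \bar U_k=\frac{(1+\pi'_k-q_k)\bar U_{k-1}+q_k\bar V_{k-1}}{\pi'_k}.$$
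Each variable is set to the smallest of its upper bounds, and for fixed $\mu$ these bounds are nondecreasing in the earlier variables. Thus $\bar y(\mu)\in\mathcal Q$, and $y\le\bar y(\mu)$ for every $y\in\mathcal Q$ with $y_1=\mu$. The following lemma shows that this curve oscillates.

**LEMMA 3.1.** *Let $i\in\{1,\dots,2^n-1\}$ and $|\log_\tau(1/\mu)-i|\le1/10$. Then*
$$\big|\log_\tau(\bar V_n/\bar U_n)-(i\bmod2)\big|\le1/5 .$$

*Proof.* We have $q^2\le\mu\le1/2$, so $\mu/q\le U_1+U_0/q\le4\mu/q$. Put $\bar U_0=\mu$ and $\bar V_0=1$. The definitions give, for $k=1,\dots,n$,
$$1\le\frac{\bar V_k}{\min\{\bar V_{k-1},\bar U_{k-1}/q_k\}}\le4,\qquad\frac1m\le\frac{\bar U_k}{\max\{\bar U_{k-1},q_k\bar V_{k-1}\}}\le3.$$
Therefore $x_k=\log_\tau(\bar V_k/\bar U_k)$ satisfies
$$|x_k-\Lambda_k(x_{k-1})|\le\log_\tau(4m),\qquad\text{where }\Lambda_k(x)=\min\{x,\,2^{n-k+1}-x\}.$$
The map $\Lambda_k$ is nonexpansive. It sends each integer in $[0,2^{n-k+1}]$ to an integer of the same parity in $[0,2^{n-k}]$. Hence $\Lambda_n\circ\dots\circ\Lambda_1$ sends $i$ to $i\bmod 2$, and the total error is at most $1/10+n\log_\tau(4m)\le1/5$ by (3.1). □

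### 3.2. The linear program.

We now make $\mathcal Q$, in suitable coordinates, the dual feasible set of $(\mathcal L)$. Let
$$\eta=\Omega^{-5},\qquad K=\Omega^{21},\qquad K'=\Omega^{24},\qquad\omega=\Omega^{-36},$$
and define
$$u=e_2-(1-q)e_1,\qquad v=2m(e+4me_1),\qquad G=\eta I+vw^T+ue^T.$$
The data of the linear program are

$$M=[\,G^{-1}H,\ \ Ke,\ \ -Ke\,],\qquad h=G^{-1}e_1,\qquad a=(e,K',K').\tag{3.5}$$

Put $t^*=e_1\in\Re^m$, and take the starting point $t^1=t^*+100\,a^{-1}$.

We parametrize the multipliers by $\lambda=G^T(y-e)$ and write $z[y]$ for $z(\lambda)$. Then
$$z[y]=\big(s(y),\ K'+Ke^T\lambda,\ K'-Ke^T\lambda\big).$$
Also let
$$P_J=GI_JG^{-1}H,\qquad g_J=Ge_J=w(J)v+|J|u+\eta e_J .$$
Then $GI_JM=[P_J,\,Kg_J,\,-Kg_J]$, and so

$$M^TI_J\lambda=[P_J,\,Kg_J,\,-Kg_J]^T(y-e).\tag{3.6}$$

If $t\in S_J$ and $E(t,\lambda)=0$, then (2.4) and (3.6) give

$$GMt=e_1+\epsilon\big(P_JP_J^T+2K^2g_Jg_J^T\big)(y-e).\tag{3.7}$$

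The idea of the construction can be read from the rank one term in (3.7). If $w(J)\ne0$, then $g_J$ is nearly parallel to the positive vector $v$, and this term pushes $y$ up toward the winding curve $\bar y$. If $J$ is balanced, then $v$ cancels. The same term then holds $y$ near the hyperplane $u^T(y-e)=0$, which contains the segment $\hat y$.

**LEMMA 3.2.**

(a) *$G$ is invertible, Assumption A holds, and $\|P_J\|\le\Omega^{16}$ for all $J$. Each entry in (3.5) is a rational number with $O(\ln\Omega)$ bits.*

(b) *For $y\in\mathcal Q$, the last two coordinates of $z[y]$ differ from $K'$ by at most $K'\Omega^{-2}$. In particular, $z[y]\ge0$ if and only if $y\in\mathcal Q$.*

(c) *The point $t^*$ is the unique optimal solution. The point $t^1$ is feasible, and $\|(T^1)^{-1}t_J(\epsilon,100)-e\|\le1/50$ for all $J$ and all $\epsilon>0$.*

*Proof.* (a) The $2\times2$ matrix $\Gamma=I+\eta^{-1}[w,e]^T[v,u]$ is integral and congruent to $I$ modulo 2. Hence $|\det\Gamma|\ge1$, and
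$$G^{-1}=\eta^{-1}I-\eta^{-2}[v,u]\,\Gamma^{-1}[w,e]^T .$$
Thus $\|G^{-1}\|$ and $\|P_J\|$ are at most $\eta^{-3}=\Omega^{15}$ times a polynomial in $m$ and $\|w\|_1$. The formula also gives the bound on the number of bits. Assumption A follows from (3.2).

(b) By (3.3), $|e^T\lambda|\le2m\|Ge\|_\infty\le\Omega$, and $K\Omega=K'\Omega^{-2}$.

(c) We have $Mt^*=h$. By (3.4), the first coordinate of $z[\hat y(0)]$ is zero and the others are positive. Complementary slackness shows that $t^*$ is optimal and that every optimal solution is a multiple of $e_1$, which gives uniqueness. Next, $Ma^{-1}=0$, so $t^1$ is feasible and $E(t^1,0)=0$. Since $\|T^1a/100-e\|=1/100$, Lemma 2.1(b) applies. □

### 3.3. Lower bounds.

Let $\mathcal W$ be the set of all $t>0$ for which there exist $\gamma>0$ and $y\in\mathcal Q$ such that

$$Tz[y]=\gamma e,\qquad\text{and}\qquad GMt\le e_1\ \text{ if }y_1\le1/2.\tag{3.8}$$

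We first show that $\mathcal W$ cannot be followed with few segments. We then show that it contains all the penalized solutions of all the splittings that are not balanced.

**LEMMA 3.3.** *Suppose that a polygonal line leads from $t^1$ to a point $t$ with $\|t-t^*\|_\infty\le\Omega^{-27}$, and that each of its points is within a factor $\kappa$ of a point of $\mathcal W$. Then it has at least $2^n-1$ segments.*

*Proof.* Let $t,\gamma,y$ satisfy (3.8) with $\mu=y_1\le1/2$, and let $\bar y=\bar y(\mu)$. The vector $\bar y-y$ is nonnegative and has first coordinate zero, so
$$t^T(z[\bar y]-z[y])=(\bar y-y)^TGMt\le0.$$
Hence $\sum_jz_j[\bar y]/z_j[y]\le m$. All the terms are nonnegative, and therefore

$$\bar y/m\le y\le\bar y.\tag{3.9}$$

Now consider the continuous function $\chi(t)=K't_m/t_1$ along the polygonal line. It starts at $100/101$ and ends below $2\Omega^{-3}<\tau^{-2^n}$. For $i=1,\dots,2^n-1$, let $t^{(i)}$ be the first point of the line with $\chi=\tau^{-i}$. These points occur in the order of $i$.

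Choose a point of $\mathcal W$ within a factor $\kappa$ of $t^{(i)}$, and let $y$ be its vector in (3.8). By Lemma 3.2(b), $\mu=y_1$ is within a factor $2\kappa^2\le\tau^{1/10}$ of $\tau^{-i}$. So both Lemma 3.1 and (3.9) apply. The variables $U_n$ and $V_n$ are coordinates $2n-1$ and $2n$ of $y$. Thus $t^{(i)}_{2n-1}/t^{(i)}_{2n}$ is within a factor $m\kappa^2\le\tau^{1/10}$ of $\bar V_n/\bar U_n$.

It follows that the linear function $t_{2n-1}-\sqrt\tau\,t_{2n}$ is positive at $t^{(i)}$ for odd $i$ and negative for even $i$. It is also negative at $t^1$. It therefore changes sign at least $2^n-1$ times along the line, whereas it changes sign at most $k$ times along a line with $k$ segments. □

**LEMMA 3.4.** *If $J$ is not balanced, then $t_J(\epsilon,\gamma)\in\mathcal W$ for all $\epsilon,\gamma>0$.*

*Proof.* Let $t=t_J(\epsilon,\gamma)$, and let $y$ correspond to the multiplier in (2.2). Then $y\in\mathcal Q$ and (3.7) holds. If $J=\emptyset$, then $GMt=e_1$.

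Suppose that $w(J)\ne0$ and $y_1\le1/2$, and put $g=g_J/w(J)$. Since $\|g-v\|_\infty\le r+1\le m$, we have $g_1\ge8m^2$ and $m\le g_k\le3m$ for $k\ge2$. With (3.3), this gives

$$g\ge me,\qquad g^T(y-e)\le-4m^2+3m^2=-m^2.\tag{3.10}$$

Since $w(J)^2\ge1$, each coordinate of $2K^2g_Jg_J^T(y-e)$ is at most $-2m^3\Omega^{42}$. Each coordinate of $P_JP_J^T(y-e)$ is at most $2m\Omega^{32}$. Hence (3.7) yields $GMt\le e_1$. □

### 3.4. Analyzing the Newton steps.

Throughout this subsection $J$ is balanced and $\zeta=5m\Omega^{-2}$. We first use the segment $\hat y$ to approximate the path with $\epsilon=\omega\gamma$. The approximation bends only near $\gamma=1$, $\gamma=q$, and $\gamma=q^2$. Accordingly, we call an interval in $(0,1)$ *$D$-clear* if it does not meet $(b/D,\,bD)$ for any $b\in\{1,q,q^2\}$.

**LEMMA 3.5.** *For each $\gamma>0$ there are a positive $\hat t(\gamma)\in S_J$ and a $\hat\lambda(\gamma)$ such that, with $\hat z=z(\hat\lambda)$, the following hold.*

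(a) *$\|\hat T\hat z/\gamma-e\|\le\zeta$, $\ \|\Delta_J(\hat t)\|\le\zeta\gamma\sqrt\omega$, and $\sqrt\omega\,\|M^TI_J\hat\lambda\|\le\zeta$. Also $\hat z_j\ge\Omega^{-2}$ for $j\ge2$.*

(b) *$\|\ln\hat t(\gamma')-\ln\hat t(\gamma)\|\le2\sqrt m\,|\ln(\gamma'/\gamma)|+O(\zeta)$ for all $\gamma,\gamma'>0$.*

(c) *For every $D$-clear interval with $m^3\le D\le\Omega$, there are $i_1,\dots,i_m\in\{0,1\}$ such that, for $\gamma$ and $\sigma\gamma$ in the interval,*
$$\frac{\hat z_j(\sigma\gamma)}{\hat z_j(\gamma)}=\sigma^{i_j}\big(1+O(m^2/D)\big),\qquad\frac{\hat t_j(\sigma\gamma)}{\hat t_j(\gamma)}=\sigma^{1-i_j}\big(1+O(m^2/D)\big).$$

*Proof.* Let $\phi(\mu)$ be the derivative of $\ln\hat s(\mu)$, and let $\Phi=e^T\phi$. By (3.2), $\Phi(1)=0$. Since $\hat s$ is affine and $\hat s_1=\mu$, we have $\Phi'=-\|\phi\|^2\le-\mu^{-2}$. Since $\hat s(0)\ge0$, we have $\phi_j\le1/\mu$. Hence $1/\mu-1\le\Phi(\mu)\le m/\mu$. The equation $\gamma=1/\Phi(\mu)$ therefore defines an increasing bijection between $\mu\in(0,1)$ and $\gamma\in(0,\infty)$, with

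$$\mu/m\le\gamma\le\mu/(1-\mu).\tag{3.11}$$

Consider the vector $H\hat s^{-1}$. Rows $3,\dots,r$ of $H$ involve only coordinates of $\hat s$ that equal $U_1$. Since $He=0$, the corresponding entries of $H\hat s^{-1}$ vanish. The second entry is
$$\theta=(2N-1)/U_1-q/U_0-\pi_1/X_1,$$
and $|\theta|\le m\Omega$. The inner product of $H\hat s^{-1}$ with $d\hat y/d\mu=(1,1-q,\dots,1-q)$ is $\Phi$. Therefore
$$H\hat s^{-1}=e_1/\gamma+\theta u.$$
Define
$$\hat\lambda=G^T(\hat y-e),\qquad\hat t=\gamma\Big(\hat s^{-1}+\frac{\theta\eta}{|J|}(e_J,0),\ \frac1{K'},\ \frac1{K'}\Big).$$
Because $J$ is balanced, $g_J=|J|u+\eta e_J$. Thus $GM\hat t=e_1+\gamma\theta g_J/|J|$, that is,
$$M\hat t=h+\gamma\theta e_J/|J|.$$
In particular, $\hat t\in S_J$.

(a) The first $r$ coordinates of $\hat s$ are at most 1. With Lemma 3.2(b), this gives
$$\|\hat T\hat z/\gamma-e\|\le|\theta|\eta+2\Omega^{-2}\le\zeta,$$
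and so $\hat t>0$. Adding $\gamma\theta/(K|J|)$ to the last coordinate of $\hat t$ produces a point of $R_J$. Hence $\|\Delta_J(\hat t)\|\le\gamma m\Omega^{-20}\le\zeta\gamma\sqrt\omega$. Since $u^T(\hat y-e)=0$, we have $|g_J^T(\hat y-e)|\le2m\eta$. Then (3.6) yields
$$\|M^TI_J\hat\lambda\|\le2m\Omega^{16}+2\sqrt2\,mK\eta\le5m\Omega^{16}=\zeta/\sqrt\omega.$$
The last claim follows from (3.4) and Lemma 3.2(b).

(b) The derivative of $\ln\hat s$ with respect to $\ln\gamma$ is $\Phi\phi/\|\phi\|^2$, whose norm is at most $\sqrt m$. Moreover, $\ln\hat t$ differs from $(\ln\gamma)e-\ln(\hat s,K',K')$ by $O(\zeta)$ in norm.

(c) On the interval, (3.11) gives $\gamma/2\le\mu\le m\gamma\le m/D$. Each $\hat s_j$ is a constant term plus a multiple of $\mu$. By (3.4), one of the two terms exceeds the other in absolute value by a factor of at least $D/m$ throughout the interval. Set $i_j=0$ if it is the constant term and $i_j=1$ otherwise. Then $\hat s_j$ is proportional to $\mu^{i_j}$ up to a factor $1+O(m/D)$, and $|\mu\phi_j-i_j|\le2m/D$. Summing gives
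$$\Big|\mu/\gamma-\sum_ji_j\Big|\le2m^2/D .$$
As $i_1=1$, it follows that $\mu$ is proportional to $\gamma$ up to a factor $1+O(m^2/D)$. Set $i_{m-1}=i_m=0$. The claim now follows from Lemma 3.2(b) and part (a). □

By Lemma 3.5(a), the pair $(\hat t,\hat\lambda)$ satisfies the hypotheses of Lemma 2.1 with $\epsilon=\omega\gamma$ and $\beta=2\zeta$. In particular,

$$\|\hat T(\gamma)^{-1}t_J(\omega\gamma,\gamma)-e\|\le4\zeta.\tag{3.12}$$

We measure the distance to the path by
$$\rho(t,\gamma)=\|\ln t-\ln\hat t(\gamma)\|.$$
A *step at* $\gamma$ means a full Newton step with parameters $(\omega\gamma,\gamma)$. Part (b) of the next lemma shows that a step at slightly more than $\gamma/2$ can move far beyond $\hat t(\gamma/2)$.

**LEMMA 3.6.** *There is an absolute constant $C_1\ge3$ for which the following hold for all positive $t\in S_J$.*

(a) *If $\rho(t,\gamma)\le1/10$, the step at $\gamma$ gives $\rho(t^+,\gamma)\le2\rho(t,\gamma)^2+5\zeta$.*

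(b) *Let $\Omega^{-1/3}\le\sigma\le m^{-C_1}$. If $[\sigma\gamma,\gamma]$ is $\sigma^{-2}$-clear and $\rho(t,\gamma)\le\sigma^2$, the step at $\gamma/(2-\sigma)$ gives $\rho(t^+,\sigma\gamma)\le\sqrt\sigma$.*

*In both cases, each point of the segment $[t,t^+]$ is within a factor $3/2$ of some $t_J(\omega\gamma'',\gamma'')$.*

*Proof.* (a) Let $x=\ln t-\ln\hat t(\gamma)$, and apply Lemma 2.1(a) to $(\hat t(\gamma),\hat\lambda(\gamma))$. Since $0\le2\cosh x_j-2\le1.01x_j^2$, we obtain
$$\|T^{-1}(t^+-\hat t)\|\le1.01\|x\|^2+3.2\zeta.$$
Replacing $T$ by $\hat T$ and passing to logarithms increases this bound by a factor of at most 1.2. The claim about the segment follows from (3.12).

(b) Let $\gamma'=\gamma/(2-\sigma)$, and take
$$\tilde t=\hat t(\sigma\gamma),\qquad\tilde\lambda=\frac{(1-\sigma)\hat\lambda(\gamma)+\hat\lambda(\sigma\gamma)}{2-\sigma}.$$
We have $\sigma\gamma<\gamma'$, and $\tilde\lambda$ is a convex combination of two multipliers from Lemma 3.5(a). So Lemma 2.1(a) applies with parameters $(\omega\gamma',\gamma')$ and $\beta=2\zeta$. Moreover,
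$$\tilde z/\gamma'=\big((1-\sigma)\hat z(\gamma)+\hat z(\sigma\gamma)\big)/\gamma.$$
By parts (a) and (c) of Lemma 3.5, the $j$th coordinate of $T^{-1}\tilde t+T\tilde z/\gamma'-2e$ equals
$$\sigma^{1-i_j}+(1-\sigma)+\sigma^{i_j}-2+O(m^2\sigma^2)=O(m^2\sigma^2),$$
because the displayed terms cancel for both values of $i_j$. Hence $\|T^{-1}(t^+-\tilde t)\|=O(m^3\sigma^2)$. Since $t\le2\tilde t/\sigma$, we get $\rho(t^+,\sigma\gamma)=O(m^3\sigma)$. This is at most $\sqrt\sigma$ if $C_1$ is large.

Up to factors $1+O(\sqrt\sigma)$, the $j$th coordinates of $t$ and $t^+$ are the values at $\sigma'=1$ and $\sigma'=\sigma$ of $\hat t_j(\gamma)(\sigma')^{1-i_j}$. This function is affine in $\sigma'$. By Lemma 3.5(c), each point of $[t,t^+]$ is therefore within a factor $1+O(\sqrt\sigma)$ of $\hat t(\sigma'\gamma)$ for some $\sigma'\in[\sigma,1]$. Now use (3.12). □

### 3.5. Main result.

The preceding lemmas give the following classification of the splittings.

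**THEOREM 3.7.** *Consider the linear program (3.5), and let $0<\delta\le\Omega^{-27}$.*

(a) *If $J$ is balanced, then $\epsilon^1$, $\gamma^1$, and the $\alpha^k$ can be chosen so that the QLPPF Algorithm, started at $t^1$, traces a 2-trajectory and reaches a point $t$ with $\|t-t^*\|_\infty\le\delta$ in*

$$O\Big(\sqrt m\ln m+\ln\ln\Omega+\frac{\ln(1/\delta)}{\ln\Omega}\Big)\tag{3.13}$$

*iterations.*

(b) *If $J$ is not balanced, then every $\kappa$-trajectory for $J$ from $t^1$ to such a point has at least $2^n-1$ segments.*

*Proof.* Part (b) follows from Lemmas 3.3 and 3.4.

For part (a), we maintain a pair $(t,\gamma)$ with $\rho(t,\gamma)\le1/20$. By Lemma 3.2(c) and (3.12), we can start with $(t^1,100)$. Let
$$x=\ln(1/\gamma),\qquad\ell=\ln\Omega,\qquad d(x)=\min\{\ell,\,|x|,\,|x-\ell|,\,|x-2\ell|\},$$
and let $d_0=3C_1\ln m$, so that $\ln100<d_0<\ell$. We use two kinds of moves.

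*Short move.* If $d(x)<d_0$, increase $x$ by $1/(50\sqrt m)$ and take a step at the new $\gamma$. By Lemma 3.5(b), $\rho\le1/10$ before the step. By Lemma 3.6(a), $\rho\le1/20$ after it.

*Long move.* If $d(x)\ge d_0$, let $\sigma=\exp(-d(x)/3)$. Then $x>0$, $\Omega^{-1/3}\le\sigma\le m^{-C_1}$, and $[\sigma\gamma,\gamma]$ is $\sigma^{-2}$-clear. Take centering steps at $\gamma$ until $\rho(t,\gamma)\le\sigma^2$. Then take the step of Lemma 3.6(b) and replace $\gamma$ by $\sigma\gamma$.

As soon as $\gamma\le\delta\Omega^{-26}$, we take one last step at $\gamma$ and stop.

We now count the steps. Short moves start in three intervals of length $2d_0$, so there are $O(\sqrt m\ln m)$ of them. Over the interval of $x$ crossed by a long move, $d$ stays between $2/3$ and $4/3$ of its initial value. The integral of $1/\max\{d,1\}$ over that interval is thus at least $1/4$. Over the whole run, the integral is $O(\ln\ell+\ln(1/\delta)/\ell)$, and this bounds the number of long moves.

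If a long move follows another, it starts with $\rho\le\sigma^{3/8}$. By Lemma 3.6(a), it needs $O(1)$ centering steps, since $\zeta$ is negligible compared with $\sigma^2\ge\Omega^{-2/3}$. A long move follows a short move at most three times, and then it needs $O(\ln\ell)$ centering steps. This proves the count (3.13).

Next consider the last step, from $t$ to $t^+$. By Lemma 3.5(a), $t_j^+\le2\gamma\Omega^2$ for $j\ge2$. Since $t^+<2t$, (2.3) gives $z(\lambda^+)>0$, so the corresponding $y$ lies in $\mathcal Q$. By (3.7),
$$\|GMt^+-e_1\|\le\omega\gamma\,\Omega^{43}=\gamma\Omega^7.$$
The first row of $GM$ has first entry 1, and its other entries are at most $\Omega^{22}$ in absolute value. Hence $|t_1^+-1|\le\gamma\Omega^{25}$, and $\|t^+-t^*\|_\infty\le\delta/\Omega$.

The parameters used satisfy $\epsilon^k=\omega\gamma^k$. They are nonincreasing, because $\sigma\gamma<\gamma/(2-\sigma)<\gamma$. The run is finite and depends continuously on the $\gamma^k$, and the bounds $3/2$ and $\delta/\Omega$ leave room. A small perturbation therefore makes the $\gamma^k$ strictly decreasing, so that $\alpha^k\in(0,1)$, and preserves the conclusions. □

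*Note 3.* The small ratio $\epsilon^k/\gamma^k=\omega$ reflects only a choice of units. If $(a,h)$ is replaced by $(\sqrt\omega\,a,\,h/\sqrt\omega)$, the same run, divided by $\sqrt\omega$, is obtained with $\epsilon^k=\gamma^k$.

## 4. Choosing a splitting.

We now specialize $w$. Let $L$ denote the binary encoding length of $(M,h,a,t^1)$. By Lemma 3.2(a) and the size of $K'$,

$$48\log_2\Omega\le L=O(m^2\ln\Omega).\tag{4.1}$$

In particular, the accuracy $\Omega^{-27}$ is no finer than the customary $2^{-L}$.

**COROLLARY 4.1.** *Let $N\ge2$ and $2\le\kappa\le2^{2^N}$.*

(a) *For every nonempty $J^*\subseteq\{1,\dots,2N\}$, there are a linear program with $2N$ equality constraints and $5N+2$ variables, a strictly feasible starting point, and an accuracy $\delta\ge2^{-L}$ with the following property. With the splitting $J^*$ and suitable parameters, the QLPPF Algorithm traces a 2-trajectory and comes within $\delta$ of the optimal solution in $O(N)$ iterations. For every $J\ne J^*$, each $\kappa$-trajectory that does so from the same starting point has at least $2^N-1$ segments.*

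(b) *There is an instance of the same dimensions for which this lower bound holds for all $2^{2N}$ splittings.*

*Proof.* Take $n=N$ and $\delta=\Omega^{-27}$. For (a), pick $i_0\in J^*$. Set $w_{i_0}=1-|J^*|$, set $w_i=1$ for the other $i\in J^*$, and set $w_i=r$ for $i\notin J^*$. Then $J^*$ is the only balanced set, and $\ln\ln\Omega=O(N)$. For (b), take $w=e$, so that no set is balanced. In both cases apply Theorem 3.7. □

With $|J^*|=1$, penalizing a single constraint is exponentially better than penalizing none or all. For any $J^*$, adding or removing one constraint destroys the gain.

*Note 4.* The empty splitting cannot be the only one with a short trajectory. Indeed, $t_J(\epsilon,\gamma)$ tends to the point of the central path with parameter $\gamma$ as $\epsilon\to0$. So a $\kappa$-trajectory for $\emptyset$ is a $\kappa'$-trajectory for every $J$ and every $\kappa'>\kappa$.

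We turn to the problem of finding a good splitting. Consider a linear program that satisfies Assumption A and has a unique optimal solution, given with a strictly feasible point $t^1$. Let $k(J)$ be the least number of iterations in a run of the QLPPF Algorithm that starts at $t^1$, traces a 2-trajectory for $J$, and ends within $2^{-L}$ of the optimal solution. Set $k(J)=\infty$ if there is no such run.

**THEOREM 4.2.** *Fix $\nu\in(0,1/2)$. It is NP-hard to distinguish instances with $\min_Jk(J)\le L^\nu$ from instances with $\min_Jk(J)\ge L^{1-\nu}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a splitting $J$ with*
$$k(J)\le L^{1-\nu}\min_{J'}k(J').$$

*Proof.* Deciding whether a list of integers has a nonempty sublist with sum zero is NP-complete. (Append the negative of the target to an instance of SUBSET SUM [GaJ79].) Take such a list with encoding length $B$, which we may assume to be large. Let $N=B$, $\kappa=2$, and $n=\lceil(5/\nu)\log_2B\rceil\le N$. Pad the list to a vector $w\in\mathbb Z^{2N}$ with copies of one plus the sum of its absolute values. The new entries belong to no balanced set.

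We have $m=O(B)$ and $\ln\tau=O(B^2)$. By (4.1),
$$B^{5/\nu}\le2^n\le L=O(2^nB^4),$$
and the linear program (3.5) can be computed in time polynomial in $B$.

Apply Theorem 3.7 with $\delta=2^{-L}$. If $J$ is balanced, then (3.13) and (4.1) give $k(J)=O(B^2)\le L^\nu$. Otherwise, $k(J)\ge2^n-1\ge L/B^5\ge L^{1-\nu}$. This proves the first claim.

For the second, carry out the reduction with $\nu/3$ in place of $\nu$. If a balanced set exists, an algorithm as described returns a $J$ with $k(J)\le L^{1-2\nu/3}<L^{1-\nu/3}$. This $J$ must be balanced, which can be checked directly. □

The same proof applies if $k(J)$ is defined as the least number of segments of a 2-trajectory. The gap is nearly as large as these instances permit, since $m\le L^\nu$ and the empty splitting needs only $O(\sqrt mL)$ short steps from a centered start [Gon89], [Tse89].

## 5. Some extensions.

So far the penalty has been the squared distance to $R_J$, as in [Tse93]. One can instead penalize the residuals separately, as in [FiM68], by minimizing

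$$a^Tt+\sum_{i\in J}\Psi_i\big((Mt-h)_i\big)-\gamma\sum_j\ln t_j\tag{5.1}$$

over positive $t\in S_J$. Here each $\Psi_i:\Re\to\Re$ is convex and attains its minimum at 0. This includes cubic and absolute value penalties, as well as a different penalty parameter for each constraint.

**PROPOSITION 5.1.** *Consider the linear program (3.5), with $\kappa$-trajectories defined by the minimizers of (5.1).*

(a) *If $w=e$, the lower bound of Theorem 3.7(b) holds even when $J$, $\gamma$, and the functions $\Psi_i$ vary arbitrarily along the trajectory.*

(b) *If $w=(0,1,\dots,1)$ and $\Psi_i(\xi)=\xi^2/(2\epsilon)$, both parts of Theorem 3.7 hold, with Newton steps applied to (5.1). The only balanced set is $\{1\}$.*

*Proof.* A minimizer satisfies $Tz(\lambda)=\gamma e$, where $\lambda_i$ is a subgradient of $\Psi_i$ at $(Mt-h)_i$ for $i\in J$. Write $\lambda=G^T(y-e)$, so that $y\in\mathcal Q$ and $\lambda_i=g_{\{i\}}^T(y-e)$. By Lemma 3.3, the lower bounds follow once we show that $y_1\le1/2$ implies $GMt\le e_1$.

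(a) By (3.10), we have $g_{\{i\}}>0$ and $\lambda_i<0$ for all $i$. Convexity gives $\lambda_i(Mt-h)_i\ge0$, so $Mt\le h$. The columns $g_{\{i\}}$ of $G$ are positive, and hence $GMt\le Gh=e_1$.

(b) Here
$$GMt=e_1+\epsilon\sum_{i\in J}g_{\{i\}}g_{\{i\}}^T(y-e).$$
By (3.10), a term with $i\ge2$ has all coordinates at most $-m^3$. By (3.3), the term with $i=1$ has all coordinates at most $2m$. Thus $GMt\le e_1$ whenever $J\ne\{1\}$. For $J=\{1\}$, the squared residual is a constant multiple of $\|\Delta_J(t)\|^2$, so Theorem 3.7(a) applies after rescaling $\epsilon$. □

Our results concern subsets of the given rows, and the examples use very badly conditioned rows. We do not know whether the same gaps can occur with orthonormal rows. Nor do we know whether every linear program has a fast splitting after suitable row operations.
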